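\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{cite}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cO}{{\mathcal{O}}}
\newcommand{\cS}{{\mathcal{S}}}
\newcommand{\cH}{{\mathcal{H}}}
\newcommand{\cE}{{\mathcal{E}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Cert}{\operatorname{Cert}}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Oracle Complexity of Saddle Point Problems with Sparse Solutions:\\ Beyond the $\cO(1/k)$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bregman extragradient methods solve smooth convex-concave saddle point problems at the rate $\cO(1/k)$. We show that a faster rate is possible when some solution is sparse, with no strong monotonicity, incoherence or growth condition. Let the operator be monotone and $L$-Lipschitz in an arbitrary norm, on a compact convex set that carries a $1$-strongly convex function of range $\Omega$. If a solution lies close enough to a known set of $2^H$ points, where $1\le H\le k$, then $2k$ evaluations give a gap of $\cO(L\Omega\sqrt H\log(2k)/k^{3/2})$. For $s$-sparse solutions on the simplex or the Euclidean ball in $\RR^d$, one can take $H=\cO(s\log(2dk))$. Up to logarithms, the same framework finds the value of a smooth saddle problem at the rate $s/k^2$, and minimizes Lipschitz and smooth convex functions at the rates $\sqrt s/k$ and $s/k^3$. For deterministic methods and $d\ge4k$, we prove that, up to logarithms, the gap rate is optimal for monotone operators on the Euclidean ball and both minimization rates are optimal on the simplex. All bounds count oracle calls; the methods are not computationally efficient.
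\end{abstract}

\section{Introduction}
The extragradient method of Korpelevich \cite{Kor} and its non-Euclidean version, Nemirovski's mirror-prox \cite{Nem04}, are the standard first-order methods for smooth convex-concave saddle point problems. Their averaged iterates converge at the rate $\cO(1/k)$, which is optimal in the Euclidean setting \cite{OX}. The same rate holds for the optimistic gradient method \cite{MOP} and under relative Lipschitzness \cite{CST}. Zhang \cite{Zhang} extended this theory to Bregman distances generated by nonsmooth functions and obtained sparse extragradient and extrapolation methods. These methods promote sparsity, but their guarantee is again $\cO(1/k)$. This raises a basic question: is a saddle point problem easier to solve when it has a sparse solution?

In convex minimization, the usual answers require restricted strong convexity or quadratic growth; see e.g. \cite{ANW,Garber}. A second answer appeared in 2026. If regularity is measured in the Euclidean norm and the domain is the smaller $\ell_1$ ball, then Lipschitz and smooth convex functions can be minimized at the rates $1/k$ and $1/k^3$, up to logarithms \cite{BGMM,MG,MBGM,Log}. Loginov et al. \cite{Log} also treat monotone operators in this mismatched geometry. Such results exploit sparsity through a small convex set that contains the sparse vectors. They give no gain in the usual entropic setup, where the domain is the simplex and regularity is measured in $\ell_1$, because there the convex hull of the $1$-sparse points is the whole domain. In that setup the rate $k^{-3/2}$ is known, up to logarithms, for bilinear games \cite{KOS}. For general smooth saddle functions we know of no dimension-independent improvement on the exponent of mirror-prox, even when there is a pure equilibrium.

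In this paper we work with the nonconvex set of sparse vectors itself. We assume only that some solution is close to a known finite set of $2^H$ points, and we allow any norm and any strongly convex distance-generating function, smooth or not. The table shows the resulting rates for $s$-sparse solutions on simplices and Euclidean balls. It assumes that $k$ is at least of order $s\log(2dk)$, and it omits Lipschitz constants and logarithms of $d$ and $k$.

\begin{center}
\begin{tabular}{llll}
\hline
Problem and criterion & Classical & Sparse solution & Matching lower bound\\
\hline
Lipschitz monotone operator, gap & $1/k$ & $\sqrt s/k^{3/2}$ & on the Euclidean ball\\
Smooth saddle function, value & $1/k$ & $s/k^2$ & none proved\\
Lipschitz convex function & $1/\sqrt k$ & $\sqrt s/k$ & on the simplex\\
Smooth convex function & $1/k^2$ & $s/k^3$ & on the simplex\\
\hline
\end{tabular}
\end{center}

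\noindent The gap in the first row is taken over the entire domain, and the upper bound also holds for the duality gap of a saddle problem. Each new rate meets the classical one at $s\approx k$. The lower bounds concern deterministic methods. They apply even to $s=1$, so sparsity alone gives such methods no linear rate in high dimension.

Several ingredients come from earlier work. The passage from a bound on the total depth of cuts to a convergence rate follows \cite{BGMM,MG,MBGM,Log}, and the cuts are those of level methods \cite{LNN,Lan}. We analyze our selection rule by the minimax and symmetrization method of online learning \cite{RST}; a related game is used for convex sets in \cite{BGMM}. Entropy-integral bounds of the same shape as ours are known for realizable online regression \cite{DG}, and indexing predictors by their update times is an idea from \cite{BPS}. What we add is a depth bound of order $\sqrt{\Omega H}$ for nonconvex sets in any norm, an argument that turns it into a gap over the whole domain, and hard instances with sparse solutions.

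Section \ref{se2} collects the tools and Section \ref{se3} defines the methods. Section \ref{se4} states the assumptions and two iteration properties. Section \ref{se5} gives the upper and lower complexity bounds, and Section \ref{se6} concludes. The longer proofs are in the Appendix.

\section{Preliminaries}\label{se2}

\subsection{Notation}
We fix a norm $\|\cdot\|$ on $\RR^d$, with dual norm $\|\cdot\|_*$ and dual unit ball $B_*$. Distances to sets are measured in $\|\cdot\|$. The set $Z\subset\RR^d$ is compact and convex and has more than one point. We write $Z-Z=\{z-z':z,z'\in Z\}$ and $a_+=\max\{a,0\}$. The probability simplex is $\Delta_d$, and the coordinate vectors are $e_1,\dots,e_d$. A vector is $s$-sparse if it has at most $s$ nonzero entries.

\subsection{Convex analysis tools}
Throughout, $\omega:Z\to\RR$ is continuous and $1$-strongly convex:
$$\omega(au+(1-a)v)\le a\omega(u)+(1-a)\omega(v)-\tfrac12a(1-a)\|u-v\|^2,\qquad u,v\in Z,\ a\in[0,1].$$
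Its range is $\Omega:=\max_Z\omega-\min_Z\omega$. Taking $a=1/2$ shows that $\|u-v\|^2\le8\Omega$ on $Z$. On $\Delta_d$ with the $\ell_1$ norm, the negative entropy gives $\Omega=\ln d$. On the Euclidean unit ball, $\frac12\|\cdot\|_2^2$ gives $\Omega=1/2$.

It is standard that the conjugate $\omega^*(c^*):=\max_{u\in Z}\{\langle c^*,u\rangle-\omega(u)\}$ is differentiable and satisfies
\begin{equation}\label{smooth}
\omega^*(c^*+g)\le\omega^*(c^*)+\langle g,\nabla\omega^*(c^*)\rangle+\tfrac12\|g\|_*^2 .
\end{equation}
For a nonempty compact convex set $Q$, we also have the separation formula
\begin{equation}\label{sep}
\dist(u,Q)=\max_{g\in B_*}\Big\{\langle g,u\rangle-\max_{z\in Q}\langle g,z\rangle\Big\}.
\end{equation}

\begin{lemma}\label{minimax}
Let $\{\phi_h\}$ be a family of continuous convex functions on $Z$, and let $c<\inf_{u\in Z}\sup_h\phi_h(u)$. Then some finitely supported distribution $\mu$ satisfies $\min_{u\in Z}\EE_{h\sim\mu}\phi_h(u)\ge c$.
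\end{lemma}
\begin{proof}
The compact sets $\{u\in Z:\phi_h(u)\le c\}$ have empty intersection, so finitely many of them do. Apply the minimax theorem to this finite subfamily.
\end{proof}

\subsection{Bregman distance tools}
For $c=\nabla\omega^*(c^*)$ and $z\in Z$, the generalized Bregman distance used in \cite{Zhang} is
\begin{equation}\label{breg}
D_\omega^{c^*}(z,c):=\omega(z)-\omega(c)-\langle c^*,z-c\rangle=\omega(z)+\omega^*(c^*)-\langle c^*,z\rangle\ge0 .
\end{equation}
We use it to count the ways in which points of $Z$ can respond to a sequence of linear functionals.

\begin{definition}
A predictor of length $n$ is a sequence $\pi$ of maps $\pi_i:B_*^i\to\RR$, $1\le i\le n$. A set $\cE$ of predictors $\beta$-tracks $K\subset\RR^d$ if, for all $z\in K$ and $g_1,\dots,g_n\in B_*$, some $\pi\in\cE$ satisfies
$$|\pi_i(g_1,\dots,g_i)-\langle g_i,z\rangle|\le\beta\qquad\text{for all }i\le n .$$
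\end{definition}

\begin{lemma}\label{track}
For every $\beta>0$, the set $Z$ is $\beta$-tracked by at most $(2n+1)^{2\Omega/\beta^2}$ predictors of length $n$.
\end{lemma}
\begin{proof}
Consider lists of at most $2\Omega/\beta^2$ pairs $(j,\sigma)\in\{1,\dots,n\}\times\{\pm1\}$, with repetitions allowed. There are at most $(2n+1)^{2\Omega/\beta^2}$ such lists. Each defines a predictor by
$$\pi_i:=\langle g_i,\nabla\omega^*(c_i^*)\rangle,\qquad c_i^*:=-\beta\sum_{(j,\sigma)\text{ in the list},\ j\le i}\sigma g_j .$$
Given $z$ and $g_1,\dots,g_n$, start from $c^*=0$ and write $c=\nabla\omega^*(c^*)$. For $i=1,\dots,n$ in turn, repeat the following step while $|\langle g_i,c-z\rangle|>\beta$: let $\sigma$ be the sign of $\langle g_i,c-z\rangle$, append $(i,\sigma)$ to the list, and replace $c^*$ by $c^*-\beta\sigma g_i$. By \eqref{smooth} and \eqref{breg}, each step decreases $D_\omega^{c^*}(z,c)$ by at least $\beta^2/2$. This distance is initially at most $\Omega$, so the list is admissible. Its predictor has the required accuracy.
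\end{proof}

\section{Algorithmic frameworks}\label{se3}
The methods are given a number of rounds $k$, a number $H\in[1,k]$, and a set $\cS\subset\RR^d$ of at most $2^H$ points. Put
\begin{equation}\label{par}
\theta:=\sqrt{H/k},\qquad K:=Z\cap\big(\cS+2\theta(Z-Z)\big),\qquad M:=40\sqrt{\Omega H\log_2(4k+1)} .
\end{equation}
In general $K$ is not convex.

\subsection{The selection rule}
In round $t$ the rule proposes a point $u_t\in Z$, and then receives a closed convex set $Q_t\subset Z$. Its aim is to keep $\sum_t\dist(u_t,Q_t)$ small for as long as some point of $K$ lies in all the sets received.

A \emph{cut} is an affine function $h(z)=\langle g,z\rangle-b$ with $g\in B_*$ and $b\in\RR$. For nonempty $C\subset K$, let $C_h:=\{z\in C:h(z)\le0\}$, and let $\cH(C)$ be the set of cuts with $C_h\ne\emptyset$. Define $V_0(C):=0$ and
\begin{equation}\label{value}
V_n(C):=\min_{u\in Z}\ \sup_{h\in\cH(C)}\big\{h(u)_++V_{n-1}(C_h)\big\}.
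\end{equation}
By induction, $0\le V_n(C)\le n\sqrt{8\Omega}$. The supremum is $1$-Lipschitz in $u$, so the minimum is attained.

The rule starts from $C_1=K$. In round $t$ it proposes a minimizer $u_t$ in the definition of $V_{k-t+1}(C_t)$. On receiving $Q_t$, it uses \eqref{sep} to choose a cut $h_t$ with
\begin{equation}\label{cut}
h_t\le0\ \text{ on }Q_t,\qquad h_t(u_t)=\dist(u_t,Q_t),
\end{equation}
and sets $C_{t+1}:=(C_t)_{h_t}$. Once some $Q_t$ or $C_t$ is empty, it proposes a fixed point of $Z$ in all remaining rounds. Ties are broken in a fixed way. The rule makes no oracle calls, and we make no claim about the cost of evaluating it.

For intuition, suppose that $K$ consisted only of the vertices of $\Delta_d$, and propose the barycenter of the surviving vertices. A cut of $\ell_1$ depth $\delta$ removes at least a fraction $\delta/2$ of them, so the total depth is $\cO(\log d)$. For $2^H$ points this reasoning gives $\cO(H)$. The rule above achieves order $\sqrt H$, up to logarithms, and tolerates the enlargement of $\cS$ in \eqref{par}.

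\subsection{Extragradient method with selected base points}
Let $F:Z\to\RR^d$ and $L>0$ be given, and put $\eta:=2LM^2/k^2$. For $t=1,\dots,k$, perform
\begin{equation}\label{alg}
\left\{\begin{array}{lll}
u_t&=&\text{the point proposed by the selection rule},\\[2pt]
\bar u_t&\in&\arg\min_{u\in Z}\big\{\langle F(u_t),u\rangle+\frac{3L}2\|u-u_t\|^2\big\},\\[2pt]
Q_t&=&\{z\in Z:\langle F(\bar u_t),\bar u_t-z\rangle\ge\eta\}.
\end{array}\right.
\end{equation}
This takes $2k$ evaluations of $F$. The output is $\hat z_k:=\sum_t\lambda_t\bar u_t$, where $\lambda$ attains the best accuracy certificate \cite{NOR},
\begin{equation}\label{cert}
\Cert_k:=\min_{\lambda\in\Delta_k}\ \max_{z\in Z}\ \sum_{t=1}^k\lambda_t\langle F(\bar u_t),\bar u_t-z\rangle .
\end{equation}
The function $\omega$ enters the method only through the number $\Omega$. Neither the iterates nor the output need be sparse.

\section{Iteration properties of the algorithmic frameworks}\label{se4}
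A \emph{solution} is a point $u_\star\in Z$ with $\langle F(u_\star),z-u_\star\rangle\ge0$ for all $z\in Z$. In minimization problems, it is a minimizer over $Z$.

\begin{assumption}\label{Lip}
For all $u,v\in Z$, we have $\|F(u)-F(v)\|_*\le L\|u-v\|$.
\end{assumption}

\begin{assumption}\label{mono}
For all $u,v\in Z$, we have $\langle F(u)-F(v),u-v\rangle\ge0$.
\end{assumption}

\begin{assumption}\label{comp}
Some solution $u_\star$ belongs to $\cS+\theta(Z-Z)$.
\end{assumption}

The first two assumptions are those of mirror-prox. Assumption \ref{Lip} is stronger than the relative Lipschitzness used in \cite{CST,Zhang}. Assumption \ref{comp} covers sparse solutions of unknown support, and approximately sparse ones as well.

\begin{lemma}\label{net}
Let $Z$ be $\Delta_d$ with the $\ell_1$ norm, or the unit $\ell_p$ ball with the $\ell_p$ norm, $p\geq1$. Let $1\le s\le d$ and $H:=s\log_2(16dk)\le k$. There is a set $\cS$ of at most $2^H$ points with the following property. If $u\in Z$, and the entries of $u$ other than the $s$ largest in absolute value have norm at most $\sqrt{s/k}$, then $u\in\cS+\theta(Z-Z)$.
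\end{lemma}
\begin{proof}
Let $\cS_0$ consist of the $s$-sparse vectors whose entries are multiples of $1/(sk)$ in $[-1,1]$. Then $|\cS_0|\le(ed/s)^s(3sk)^s\le2^H$. Keep the $s$ largest entries of $u$ and round them toward zero to get $\tilde u\in\cS_0$. Since $H\ge4s$,
$$\rho:=\|u-\tilde u\|\le\sqrt{s/k}+1/k\le\theta .$$
For the ball, take $\cS=\cS_0$. For the simplex, take $\cS=\{v+(1-\sum_jv_j)e_1:v\in\cS_0\}$. In this case $u-\tilde u$ is nonnegative with sum $\rho$, so $\tilde u+\rho e_1\in\cS$ and $u-(\tilde u+\rho e_1)\in\rho(Z-Z)\subset\theta(Z-Z)$.
\end{proof}

For a product of two such domains, take the product of the two sets $\cS$ and add the two values of $H$.

All our upper bounds rest on the following property of the selection rule.

\begin{proposition}\label{chase}
Let $n\le k$, and let the closed convex sets $Q_1,\dots,Q_n\subset Z$ be chosen in any way, possibly depending on the points proposed so far. If $K\cap Q_1\cap\dots\cap Q_n\ne\emptyset$, then
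$$\sum_{t=1}^n\dist(u_t,Q_t)<M .$$
\end{proposition}

Mirror descent gives a bound of order $\sqrt{\Omega k}$ for the same sum. Proposition \ref{chase} thus replaces the number of rounds by the number of bits $H$, at the cost of a logarithm. The second property is that extragradient steps produce cuts deep enough to remove all of $K$.

\begin{proposition}\label{elim}
Under Assumption \ref{Lip}, the iterates of \eqref{alg} satisfy
$$\min_{t\le k}\ \langle F(\bar u_t),\bar u_t-z\rangle<\eta\qquad\text{for every }z\in K .$$
\end{proposition}
\begin{proof}
For $z\in Z$, the definition of $\bar u_t$ and Assumption \ref{Lip} give
\begin{align*}
\langle F(u_t),\bar u_t-z\rangle&\le\tfrac{3L}2\|z-u_t\|^2-\tfrac{3L}2\|\bar u_t-u_t\|^2,\\
\langle F(\bar u_t)-F(u_t),\bar u_t-z\rangle&\le L\|\bar u_t-u_t\|\big(\|\bar u_t-u_t\|+\|z-u_t\|\big)
\le\tfrac{3L}2\|\bar u_t-u_t\|^2+\tfrac L2\|z-u_t\|^2 .
\end{align*}
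Adding them yields $\langle F(\bar u_t),\bar u_t-z\rangle\le2L\|z-u_t\|^2$. Hence every $z\in Q_t$ has $\|z-u_t\|\ge M/k$. If a point of $K$ lay in all the $Q_t$, the $k$ distances would sum to at least $M$, contrary to Proposition \ref{chase}.
\end{proof}

\section{Iteration complexity for saddle point problems}\label{se5}

\subsection{Problem formulation and preliminary results}
For a monotone operator we measure accuracy by
$$\Gap(\hat z):=\max_{z\in Z}\ \langle F(z),\hat z-z\rangle .$$
The main example is the saddle point problem
\begin{equation}\label{sadd}
\min_{x\in X}\max_{y\in Y}f(x,y),\qquad Z=X\times Y,\qquad F=[\nabla_xf;-\nabla_yf],
\end{equation}
with $f$ differentiable, convex in $x$ and concave in $y$. This operator is monotone, and its solutions are the saddle points. We denote the saddle value by $f_\star$. The usual averaging argument \cite{Nem04,NOR} gives $\Gap(\hat z_k)\le\Cert_k$ for monotone $F$. For \eqref{sadd}, with $\hat z_k=[\hat x_k;\hat y_k]$, it also gives
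\begin{equation}\label{dual}
\max_{y\in Y}f(\hat x_k,y)-\min_{x\in X}f(x,\hat y_k)\le\Cert_k .
\end{equation}
The left side bounds $|f(\hat x_k,\hat y_k)-f_\star|$, the error studied in \cite{MOP,Zhang}.

\subsection{Iteration complexity results}
In this subsection $1\le H\le k$ and $|\cS|\le2^H$, as in Section \ref{se3}. We begin with the main result.

\begin{theorem}\label{main}
Under Assumptions \ref{Lip}--\ref{comp}, the method \eqref{alg}--\eqref{cert} uses $2k$ evaluations of $F$ and satisfies
\begin{equation}\label{rate}
\Gap(\hat z_k)\le\Cert_k\le3200\,L\Omega\log_2(4k+1)\,\frac{\sqrt H}{k^{3/2}} .
\end{equation}
For the problem \eqref{sadd}, the same bound holds for the duality gap in \eqref{dual}.
\end{theorem}
\begin{proof}
Proposition \ref{elim} concerns only points of $K$, but $K$ contains a shrunken copy of $Z$ around the unknown solution. Indeed, for any $z\in Z$, the point $v:=u_\star+\theta(z-u_\star)$ lies in $Z$ because $\theta\le1$, and in $\cS+2\theta(Z-Z)$ by Assumption \ref{comp}. Hence, for some $t$,
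$$\eta>\langle F(\bar u_t),\bar u_t-v\rangle=(1-\theta)\langle F(\bar u_t),\bar u_t-u_\star\rangle+\theta\langle F(\bar u_t),\bar u_t-z\rangle .$$
The first term on the right is nonnegative, since $F$ is monotone and $u_\star$ is a solution. By the minimax theorem,
$$\Cert_k=\max_{z\in Z}\min_{t\le k}\ \langle F(\bar u_t),\bar u_t-z\rangle\le\eta/\theta .$$
Substituting $\eta$ and \eqref{par} gives \eqref{rate}.
\end{proof}

For example, let $F$ be monotone on $\Delta_d$ and $L$-Lipschitz from $\ell_1$ to $\ell_\infty$, with an $s$-sparse solution. For $k\ge s\log_2(16dk)$, Lemma \ref{net} gives
$$\Gap(\hat z_k)=\cO\Big(\frac{L\log d\,\log k\,\sqrt{s\log(dk)}}{k^{3/2}}\Big),$$
whereas mirror-prox guarantees $\cO(L\log d/k)$. If $s$ is unknown, one can try every admissible power of two and keep the run with the smallest certificate. This multiplies the number of evaluations by $\cO(\log k)$.

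The same run determines the saddle value at a faster rate.

\begin{theorem}\label{val}
Consider \eqref{sadd} under Assumptions \ref{Lip} and \ref{comp}, with $\cS$ of product form $\cS_X\times\cS_Y$. The evaluations in \eqref{alg} and the values $f(\bar u_1),\dots,f(\bar u_k)$ determine an interval that contains $f_\star$ and has length at most
$$3200\,L\Omega\log_2(4k+1)\,\frac H{k^2}.$$
\end{theorem}

When there is only one player, the selection rule improves on both mirror descent and the accelerated gradient method. Here an oracle call returns a function value and a subgradient.

\begin{theorem}\label{mini}
Let $f$ be convex on $Z$, with a minimizer $u_\star$ satisfying Assumption \ref{comp}.
\begin{itemize}
\item[(a)] If the subgradients returned have dual norm at most $G$, then $k$ oracle calls suffice to find $\hat u\in Z$ with
$$f(\hat u)-f(u_\star)\le\frac{GM}k=\cO\Big(\frac{G\sqrt{\Omega H\log(2k)}}k\Big).$$
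\item[(b)] If $\nabla f$ satisfies Assumption \ref{Lip}, then $2k+2$ oracle calls suffice to find $\hat u\in Z$ with
$$f(\hat u)-f(u_\star)\le\frac{32000\,LM^2}{k^3}=\cO\Big(\frac{L\Omega H\log(2k)}{k^3}\Big).$$
\end{itemize}
\end{theorem}

\subsection{Lower complexity bounds}
The next results apply to every deterministic method that makes $k$ oracle calls and then returns a point of $Z$. The method may know $s$ and may use unlimited computation.

\begin{theorem}\label{lowVI}
Let $1\le s\le k$, $d\ge4k$ and $p\in[1,2]$. Let $Z$ be the unit $\ell_p$ ball with the $\ell_p$ norm. For every such method there is an operator that satisfies Assumptions \ref{Lip} and \ref{mono}, has an $s$-sparse zero in $Z$, and forces the output $\hat z$ to satisfy
$$\Gap(\hat z)\ge\frac{L\,s^{1-1/p}}{36\,(4k)^{1+1/p}} .$$
\end{theorem}

For $p=2$ this is $L\sqrt s/(288k^{3/2})$. Thus Theorem \ref{main} is optimal on the Euclidean ball in both $s$ and $k$, up to logarithms. For $p=1$ the lower bound has order $k^{-2}$ and does not match.

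\begin{theorem}\label{lowmin}
Let $1\le s\le k$ and $d\ge4k$, and let $Z=\Delta_d$ with the $\ell_1$ norm. For every such method there are differentiable convex functions $f_1$ and $f_2$, each with an $s$-sparse minimizer over $Z$, such that $\|\nabla f_1\|_\infty\le G$, the gradient $\nabla f_2$ satisfies Assumption \ref{Lip}, and the respective outputs satisfy
$$f_1(\hat u)-\min_Zf_1\ge\frac{G\sqrt s}{12\,k},\qquad f_2(\hat u)-\min_Zf_2\ge\frac{Ls}{2400\,k^3\ln(2k+2)} .$$
\end{theorem}

By Lemma \ref{net}, both parts of Theorem \ref{mini} are therefore optimal on the simplex, up to logarithms of $d$ and $k$, whenever $s\log_2(16dk)\le k\le d/4$.

\section{Conclusion}\label{se6}
A solution that can be approximately described by $H\le k$ bits improves the $\cO(1/k)$ gap of Bregman extragradient methods by a factor $\sqrt{H/k}$, up to a logarithm. This holds in every norm and needs no growth condition. The results concern oracle complexity, and we do not know whether an efficient method attains them. The lower bounds leave open the exact gap exponent in the $\ell_1$ geometry and the effect of randomization. The operators in Theorem \ref{lowVI} are not built from saddle functions, so optimality within the smaller class \eqref{sadd} also remains open.

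\section*{Appendix: The missing proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent{\bf The proof of Proposition \ref{chase}}:
For $t\le n$, the set $C_{t+1}$ contains $K\cap Q_1\cap\dots\cap Q_t$, so $h_t\in\cH(C_t)$. By \eqref{value} and \eqref{cut},
$$\dist(u_t,Q_t)+V_{k-t}(C_{t+1})\le V_{k-t+1}(C_t).$$
Summing over $t$ shows that it suffices to prove $V_k(K)<M$. From now on, $h_t$ and $C_t$ denote an auxiliary random sequence.

\medskip\noindent\emph{Step 1: random cuts.}
Fix $\zeta>0$. By Lemma \ref{minimax}, for each $j\ge1$ and each nonempty $C\subset K$ there is a finitely supported distribution $\mu_{j,C}$ on $\cH(C)$ such that
\begin{equation}\label{A1}
V_j(C)\le\zeta+\min_{u\in Z}\EE_{h\sim\mu_{j,C}}h(u)_++\EE_{h\sim\mu_{j,C}}V_{j-1}(C_h).
\end{equation}
Start from $C_1=K$. In round $t$, put $\mu_t:=\mu_{k-t+1,C_t}$. Draw two independent cuts $h_t^+$ and $h_t^-$ from $\mu_t$, and then an independent uniform sign $\epsilon_t$. Set
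$$h_t:=h_t^{\epsilon_t},\qquad h_t':=h_t^{-\epsilon_t},\qquad C_{t+1}:=(C_t)_{h_t}.$$
The probability space is finite, and $C_{k+1}$ is never empty. Choose a point $z\in C_{k+1}$ as a function of $(h_1,\dots,h_k)$. Then $z\in K$ and $h_t(z)\le0$ for all $t$.

The joint law of $(h_t,h_t')_{t\le k}$ is $\prod_t\mu_t(h_t)\mu_t(h_t')$, and $\mu_t$ depends only on $h_1,\dots,h_{t-1}$. Hence $h_t'$ has law $\mu_t$ conditionally on $(h_1,\dots,h_k)$. Iterating \eqref{A1} and bounding each minimum by its value at $z$, we obtain
\begin{equation}\label{A2}
V_k(K)\le k\zeta+\EE\sum_{t=1}^kh_t'(z)_+=k\zeta+\int_0^\infty\EE N_\alpha\,d\alpha,\qquad N_\alpha:=\#\{t:h_t'(z)>\alpha\}.
\end{equation}

\medskip\noindent\emph{Step 2: a betting argument.}
Fix $\alpha>0$, and let $\cE$ be a finite set of predictors of length $2k$ that $(\alpha/2)$-tracks $K$. We claim that
\begin{equation}\label{A3}
\EE N_\alpha\le\log_2|\cE| .
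\end{equation}
Write $h_t^\pm=\langle g_t^\pm,\cdot\rangle-b_t^\pm$, and feed the sequence $g_1^+,g_1^-,\dots,g_k^+,g_k^-$ to a predictor $\pi\in\cE$. Let $a_t^\pm$ be $1$ if its output for $g_t^\pm$ exceeds $b_t^\pm+\alpha/2$, and $0$ otherwise. Define
$$W(\pi):=\prod_{t=1}^k\big(1+a_t^{-\epsilon_t}-a_t^{\epsilon_t}\big)=\prod_{t=1}^k\big(1+\epsilon_t(a_t^--a_t^+)\big)\ge0 .$$
The numbers $a_t^\pm$ are determined before $\epsilon_t$ is drawn, so $\EE W(\pi)=1$.

For each outcome, some $\pi\in\cE$ tracks $z$ with accuracy $\alpha/2$ along the whole sequence. For this predictor, $a_t^{\epsilon_t}=0$ for all $t$ because $h_t(z)\le0$, and $a_t^{-\epsilon_t}=1$ whenever $h_t'(z)>\alpha$. Thus $2^{N_\alpha}\le\sum_{\pi\in\cE}W(\pi)$. Taking expectations gives $\EE2^{N_\alpha}\le|\cE|$, and Jensen's inequality gives \eqref{A3}.

\medskip\noindent\emph{Step 3: two families of predictors.}
Put $\nu:=\log_2(4k+1)$. Since $K\subset Z$, Lemma \ref{track} with $\beta=\alpha/2$ provides a family with $\log_2|\cE|\le8\Omega\nu/\alpha^2$.

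For the second family, write a point of $K$ as $v+2\theta(w-w')$ with $v\in\cS$ and $w,w'\in Z$. It is $(\alpha/2)$-tracked by one of the predictors $\langle g_i,v\rangle+2\theta(\pi_i-\pi_i')$, where $\pi$ and $\pi'$ range over a family that tracks $Z$ with accuracy $\alpha/(8\theta)$. By Lemma \ref{track}, this gives $\log_2|\cE|\le H+256\theta^2\Omega\nu/\alpha^2$.

We also have $N_\alpha\le k$. Together, these three bounds imply
$$\EE N_\alpha\le\min\Big\{H,\frac{8\Omega\nu}{\alpha^2}\Big\}+\min\Big\{k,\frac{256\theta^2\Omega\nu}{\alpha^2}\Big\}.$$
Insert this into \eqref{A2}, use $\int_0^\infty\min\{a,b/\alpha^2\}\,d\alpha=2\sqrt{ab}$ and $\theta^2k=H$, and let $\zeta\to0$. We obtain
$$V_k(K)\le(2\sqrt8+32)\sqrt{\Omega\nu H}<M .$$
This completes the proof.

\bigskip
\noindent{\bf The proof of Theorem \ref{val}}:
Since $\cS$ and $Z$ are products, $K=K_X\times K_Y$ is a product of compact sets. It contains $u_\star=[x_\star;y_\star]$. Write $\bar u_t=[x_t;y_t]$ and define
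$$\underline f(x):=\max_t\big\{f(\bar u_t)+\langle\nabla_xf(\bar u_t),x-x_t\rangle\big\},\qquad
\overline f(y):=\min_t\big\{f(\bar u_t)+\langle\nabla_yf(\bar u_t),y-y_t\rangle\big\}.$$
Convexity, concavity and the saddle point inequalities give
$$\underline f(x_\star)\le\max_tf(x_\star,y_t)\le f_\star\le\min_tf(x_t,y_\star)\le\overline f(y_\star).$$
Hence $f_\star\in[\min_{K_X}\underline f,\ \max_{K_Y}\overline f]$. For every $z=[x;y]\in K$, Proposition \ref{elim} gives
$$\overline f(y)-\underline f(x)\le\min_t\ \langle F(\bar u_t),\bar u_t-z\rangle<\eta .$$
So the interval has length at most $\eta$, which is the stated bound.

\bigskip
\noindent{\bf The proof of Theorem \ref{mini}}:
Note that $u_\star\in K$.

(a) Let $g_t$ be the subgradient at $u_t$, and give the rule the set $Q_t:=\{z\in Z:\langle g_t,u_t-z\rangle\ge GM/k\}$. Its points are at distance at least $M/k$ from $u_t$. By Proposition \ref{chase}, $u_\star\notin Q_t$ for some $t\le k$. For that $t$ we have $f(u_t)-f(u_\star)<GM/k$. Return the best query point.

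(b) We first describe a phase that halves a bound on the error. Let $0<\varepsilon\le2L\Omega$, and suppose that $f(y_1)-f(u_\star)\le2\varepsilon$. Put
$$n:=\big\lceil(16LM^2/\varepsilon)^{1/3}\big\rceil,\qquad a:=4/n .$$
Since $M^2\ge1600\Omega$, we have $n>4$. Suppose that $n\le k$, and restart the selection rule. In round $t\le n$, let $l_t$ be the linearization of $f$ at $(1-a)y_t+au_t$, and put
$$Q_t:=\{z\in Z:l_t(z)\le f(y_t)-\varepsilon\}.$$
If $Q_t$ is empty, keep $y_{t+1}=y_t$. Otherwise let $q_t$ be a point of $Q_t$ nearest to $u_t$, put $y_t':=(1-a)y_t+aq_t$, and let $y_{t+1}$ be the better of $y_t$ and $y_t'$. With $r_t:=\|q_t-u_t\|$, smoothness and $l_t\le f$ give
\begin{equation}\label{A4}
f(y_t')\le l_t(y_t')+\tfrac L2a^2r_t^2\le f(y_t)-a\varepsilon+\tfrac L2a^2r_t^2 .
\end{equation}

Suppose that $f(y_{n+1})-f(u_\star)>\varepsilon$. Since $f(y_t)$ is nonincreasing, $u_\star$ belongs to every $Q_t$. By Proposition \ref{chase}, at least $n/2$ rounds have $r_t\le2M/n$. In these rounds $Lar_t^2\le16LM^2/n^3\le\varepsilon$, so by \eqref{A4} the value falls by at least $a\varepsilon/2=2\varepsilon/n$. The total decrease is at least $\varepsilon$, a contradiction. The phase therefore ends with error at most $\varepsilon$. It uses at most $2n$ calls.

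To initialize, minimize over $Z$ the linearization of $f$ at any point of $Z$. By smoothness and the diameter bound, the minimizer has error at most $4L\Omega$. Finding and evaluating it costs two calls. Put $\varepsilon_*:=16000LM^2/k^3$, and run phases with $\varepsilon=2L\Omega,L\Omega,L\Omega/2,\dots$ as long as $\varepsilon\ge\varepsilon_*$. Their lengths sum to at most
$$\frac2{1-2^{-1/3}}\Big(\frac{16LM^2}{\varepsilon_*}\Big)^{1/3}\le k .$$
In particular each phase has $n\le k$. The final error is at most $2\varepsilon_*$, which completes the proof.

\bigskip
\noindent{\bf The proof of Theorem \ref{lowVI}}:
By scaling we may take $L=1$. We use a resisting oracle in the sense of \cite{NY}. Put $n:=4k$ and $a:=s^{1-1/p}/2$. Let $P$ be the orthogonal projection onto the vectors that are supported on $\{1,\dots,n\}$ and have zero sum. Define
$$\xi_j(u):=(Pu)_j+a/n\quad(j\le n),\qquad\text{so that}\qquad\sum_{j\le n}\xi_j(u)=a .$$

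\medskip\noindent\emph{Step 1: a family of operators.}
Let $I=(i_1,\dots,i_m)$ be a list of distinct indices in $\{1,\dots,n\}$. For $\lambda\in\RR^m$, put
$$(A\lambda)_l:=\sum_{j\le l}\lambda_j-\sum_{j>l}\lambda_j .$$
The matrix $A$ is the identity plus a skew-symmetric matrix, so it is strongly monotone. Hence the complementarity problem
\begin{equation}\label{A5}
\lambda_l\ge0,\qquad(A\lambda)_l\ge\xi_{i_l}(u),\qquad\lambda_l\big((A\lambda)_l-\xi_{i_l}(u)\big)=0\qquad(l\le m)
\end{equation}
has a unique solution $\lambda(u)$. Set $F_I(u):=P\sum_l\lambda_l(u)e_{i_l}$. For $\lambda=\lambda(u)$ and $\lambda'=\lambda(u')$, conditions \eqref{A5} give
\begin{align*}
\langle F_I(u)-F_I(u'),u-u'\rangle&=\sum_l(\lambda_l-\lambda_l')\big(\xi_{i_l}(u)-\xi_{i_l}(u')\big)\\
&\ge\langle\lambda-\lambda',A(\lambda-\lambda')\rangle=\|\lambda-\lambda'\|_2^2\ge\|F_I(u)-F_I(u')\|_2^2 .
\end{align*}
So $F_I$ is monotone and $1$-Lipschitz in the Euclidean norm. Since $p\le2$, it satisfies Assumption \ref{Lip} for the $\ell_p$ norm.

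\medskip\noindent\emph{Step 2: the adversary.}
Suppose that $\xi_{i_l}(u)\le\xi_{i_t}(u)$ for all $l>t$. Take the solution of \eqref{A5} for the list $(i_1,\dots,i_t)$ and extend it by zeros. The first $t$ conditions are unchanged. For $l>t$,
$$(A\lambda)_l=\sum_{j\le t}\lambda_j=(A\lambda)_t\ge\xi_{i_t}(u)\ge\xi_{i_l}(u).$$
Thus the extension solves \eqref{A5} for $I$, and $F_I(u)=F_{(i_1,\dots,i_t)}(u)$.

At the $t$-th query $u_t$, let $i_t$ be an unused index that maximizes $\xi_j(u_t)$, and answer $F_{(i_1,\dots,i_t)}(u_t)$. After the output $\hat z$ is produced, append the $k$ unused indices with the largest $\xi_j(\hat z)$. Let $F:=F_I$ for the resulting list of length $2k$. By the previous paragraph, $F$ agrees with all the answers.

There remain $2k$ unused indices. Let $u_\star$ equal $s^{-1/p}/2$ on $s$ of them and zero elsewhere. Then $u_\star\in Z$, its entries sum to $a$, and $\xi_{i_l}(u_\star)=0$ for all $l$. Hence $F(u_\star)=0$.

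\medskip\noindent\emph{Step 3: the gap.}
Let $T:=\sum_l\xi_{i_l}(\hat z)_+$. Each unused index $j$ has $\xi_j(\hat z)\le T/k$, by the choice of the last $k$ indices. Hence $a\le T+2T$, that is, $T\ge a/3$.

Put $\tau:=n^{-1-1/p}/3$. Let $\lambda_l:=\tau$ if $\xi_{i_l}(\hat z)>0$, and $\lambda_l:=0$ otherwise. Define $z$ by $z_{i_l}:=(A\lambda)_l-a/n$, with the negatives of these $2k$ numbers on the unused indices and zeros beyond index $n$. Then $Pz=z$ and $\xi_{i_l}(z)=(A\lambda)_l$, so $\lambda(z)=\lambda$. Moreover,
$$\|z\|_p\le n^{1/p}(2k\tau+a/n)\le\tfrac16+\tfrac12<1 .$$
Since $2k\tau=n^{-1/p}/6\le1/12\le a/6$, we conclude that
$$\Gap(\hat z)\ge\langle F(z),\hat z-z\rangle=\tau T-\|\lambda\|_2^2\ge\tau\Big(\frac a3-2k\tau\Big)\ge\frac{\tau a}6=\frac{s^{1-1/p}}{36\,n^{1+1/p}} .$$
This completes the proof.

\bigskip
\noindent{\bf The proof of Theorem \ref{lowmin}}:
We use a locally smoothed maximum of shifted linear functions, as in \cite{NY,GN}. A block structure keeps one minimizer sparse. Let $r$ be the power of two in $(s/2,s]$, and put
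$$n:=k+1,\qquad m:=\lceil n/r\rceil,\qquad\gamma:=\frac1{m\sqrt r},\qquad\delta:=\frac\gamma{2n+1}.$$
Then $mr\le k+r\le2k$, so $\gamma\ge\sqrt r/(2k)$ and $d\ge2mr$. Split the coordinates into $m$ blocks, each of size at least $2r$. Let $\rho_b(u)$ be the sum of the entries of $u$ in block $b$. Let $v_b(u)\in\RR^r$ be the vector of the first $r$ entries of that block minus the vector of the next $r$. Let $a_1,\dots,a_r\in\{\pm1\}^r$ be the rows of a Hadamard matrix, and put $a_0:=0$.

\medskip\noindent\emph{Step 1: the adversary.}
Let $u_1,\dots,u_k$ be the queries and $u_n$ the output. There are $m(r+1)>n$ labels $(b,j)$, with $1\le b\le m$ and $0\le j\le r$. At $u_t$, choose an unused label that maximizes
$$|\langle a_j,v_b(u_t)\rangle|+\rho_b(u_t)/\sqrt r,$$
preferring $j\ne0$ in ties. In particular, $(b,0)$ can be chosen only after all other labels of block $b$. Choose a sign $\sigma_{b,j}$ with $\sigma_{b,j}\langle a_j,v_b(u_t)\rangle\ge0$, and set
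$$\phi_t(u):=\sigma_{b,j}\langle a_j,v_b(u)\rangle+\rho_b(u)/\sqrt r .$$
By construction, $\phi_l(u_t)\le\phi_t(u_t)$ for $l>t$. With $q:=1+1/\ln(2n)\in(1,2)$, define
\begin{equation}\label{A6}
f(u):=\max_{\lambda\in\RR^n_+,\ \sum_l\lambda_l\le1}\Big\{\sum_{l=1}^n\lambda_l\big(\phi_l(u)-l\delta\big)-\frac\delta2\|\lambda\|_q^2\Big\}.
\end{equation}
The answer to query $t$ is computed from \eqref{A6} under the restriction $\lambda_l=0$ for $l>t$.

This answer agrees with $f$. The partial derivatives of $\frac12\|\lambda\|_q^2$ lie in $[0,1]$ on the feasible set. At $u_t$, the coefficient of $\lambda_t$ exceeds that of any later $\lambda_l$ by at least $\delta$. Moving mass from $l>t$ to $t$ therefore does not decrease the objective. So the unique maximizer is supported on $\{1,\dots,t\}$, and it determines both $f(u_t)$ and $\nabla f(u_t)$.

\medskip\noindent\emph{Step 2: regularity.}
The function $f$ is convex and nonnegative. The coefficients of each $\phi_l$ are at most $2$ in absolute value, so $\|\nabla f\|_\infty\le2$. The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex in the $\ell_q$ norm, and $\|\lambda\|_1\le e\|\lambda\|_q$ on $\RR^n$. Hence $\nabla f$ is Lipschitz from $\ell_1$ to $\ell_\infty$ with constant $L_0:=4e^2\ln(2n)/\delta$.

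\medskip\noindent\emph{Step 3: a sparse minimizer.}
Not all labels are used, so $(b,0)$ is unused for some block $b$. Complete the signs $\sigma_{b,j}$ of that block arbitrarily, and let $w:=-\sum_{j=1}^r\sigma_{b,j}a_j$. Then $\|w\|_2=r$, so $0<\|w\|_1\le r^{3/2}$. Let $u_\star$ carry the positive and negative parts of $w/\|w\|_1$ on the first and the next $r$ coordinates of block $b$, and vanish elsewhere. This point is $r$-sparse and belongs to $\Delta_d$. For $j\ge1$,
$$\sigma_{b,j}\langle a_j,v_b(u_\star)\rangle+\frac{\rho_b(u_\star)}{\sqrt r}=-\frac r{\|w\|_1}+\frac1{\sqrt r}\le0 .$$
The functions $\phi_l$ of the other blocks vanish at $u_\star$. Hence $f(u_\star)=0=\min_Zf$.

\medskip\noindent\emph{Step 4: the error.}
Some block $b$ has $\rho_b(u_n)\ge1/m$. If $(b,0)$ was chosen at a step $t<n$, then $\phi_t(u_n)\ge\gamma$. Otherwise it was available at step $n$, and $\phi_n(u_n)\ge\gamma$. Taking the corresponding coordinate vector for $\lambda$ in \eqref{A6} gives
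$$f(u_n)\ge\gamma-n\delta-\delta/2=\gamma/2 .$$
Run this construction once with all answers multiplied by $G/2$, and once with all answers multiplied by $L/L_0$. Since $\gamma^2\ge s/(8k^2)$ and $2n+1\le5k$, the two errors are at least
$$\frac{G\gamma}4\ge\frac{G\sqrt s}{12k}\qquad\text{and}\qquad\frac{L\gamma^2}{8e^2(2n+1)\ln(2n)}\ge\frac{Ls}{2400\,k^3\ln(2k+2)} .$$
This completes the proof.

\end{document}
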